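\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\ell^{0\text{-}1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Thresholds for the Collapse of GD with Hard and\\ Conjugate Pseudo-labels in Test-Time Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a classifier that adapts to a new domain by gradient descent (GD) on its own pseudo-labels. \citet{WW23} prove that several such methods find the optimal direction under an isotropic Gaussian model. We ask how far these guarantees extend to a general covariance. For every $\eps\in(0,1/2)$, we construct a Gaussian model with Bayes error $\eps$ in which population GD with hard or conjugate labels, under logistic or exponential loss, ends as close to chance level as desired. This happens for every step size and from \emph{every} initialization, including the Bayes classifier. Condition number $\eps^{-2}$ suffices for such a collapse, and so does dimension $\frac12\log(1/\eps)+O(1)$. The first threshold is sharp up to a constant factor and the second up to an additive constant. We also give matching bounds below both thresholds. For instance, in dimension $d$ the limiting error from the best initialization is $\Theta(\min\{1,e^{2d}\eps\})$ in the worst case. Under square loss, anisotropy reverses the known advantage of conjugate labels over hard labels.
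\end{abstract}

\section{Introduction}

In fully test-time adaptation, a model trained on a source domain is updated using only unlabeled samples from a new domain. The usual approach is to let the model label these samples and to apply GD to the resulting self-training loss. Hard labels are the classical choice. \citet{GSRK22} propose conjugate labels, which under logistic loss give entropy minimization \citep{GB04,Tent}.

\citet{WW23} analyze both kinds of labels for two Gaussian classes with covariance $\sigma^2I_d$. Under square loss, they prove that the population dynamic with conjugate labels finds the optimal direction exponentially fast, and that hard labels fail when $\sigma=0$. Under logistic and exponential loss, they prove convergence for both kinds of labels when $\sigma=0$. These results ask little more of the source model than that it beat random guessing. With a general covariance, a poor source model can be attracted to a noise direction of high variance. The known remedy is to assume a more accurate source model \citep{CWKM20}. Is this remedy always available? If the classes are very well separated and the source model is already optimal, how much harm can adaptation do?

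We show that adaptation can erase all of the accuracy, and we determine how much anisotropy this takes. Let $\eps$ be the Bayes error, $\rho$ the signal-to-noise ratio, and $\kappa$ the condition number of the covariance, so that $\rho^2\sim2\log(1/\eps)$. The following results hold for hard and conjugate labels under logistic and exponential loss.
\begin{itemize}
\item There are models with $\kappa\le\eps^{-2}$, and models with $d\le\frac12\log(1/\eps)+O(1)$, in which GD ends near error $1/2$ from every initialization (Propositions~\ref{p:kappa} and~\ref{p:dim}). In a simple explicit model, the error reaches a constant within $\mathrm{poly}(1/\eps)\|w_1\|^3$ iterations (Proposition~\ref{p:time}).
\item At condition number $\kappa$, the squared margin that can be guaranteed is $(\rho^2-\log_+(\kappa/\rho^2))_+$ up to an additive constant. A large multiple of the Bayes classifier retains this margin forever, and in some models no initialization does better (Proposition~\ref{p:klaw}).
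\item In dimension $d$, the error that can be guaranteed from the best initialization is $\min\{1,e^{2d}\eps\}$ up to a constant factor (Proposition~\ref{p:dlaw}).
\end{itemize}
Square loss lies at the two extremes. With conjugate labels it can collapse as soon as $\kappa>1+\rho^2$. With hard labels, which is the negative example of \citet{WW23}, it finds the Bayes classifier for every nonsingular covariance after a label-free rescaling of a better-than-random source model (Proposition~\ref{p:square}).

The main idea is to describe the possible limits of GD by a scalar equation for the Stieltjes transform of a spectral measure. The Lambert $W$ function solves this equation identically, and a small shift of its spectrum leaves no solution at all.

\section{Preliminaries}

We consider linear predictors $w\in\R^d$ and labels $y\in\{-1,+1\}$. Write $u=w^\top x$.

\noindent\textbf{Hard labels:} The unknown label in the supervised loss is replaced by $\sign(u)$.

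\noindent\textbf{Conjugate labels \citep{GSRK22}:} If the supervised loss has the form $f_1(u)-yf_2(u)$ up to a constant, then $y$ is replaced by $f_1'(u)/f_2'(u)$.

Either choice gives a self-training loss $\psi(w^\top x)$ with $\psi$ even, as listed in Table~\ref{t:1}. As in Section~5 of \citet{WW23}, we study the population dynamic
\begin{equation}\label{gd}
w_{t+1}=w_t-\eta\nabla\cL(w_t),\qquad \cL(w):=\E[\psi(w^\top x)],\qquad \eta>0,\quad w_1\ne0 .
\end{equation}
The failures below are therefore not caused by sampling noise.

\begin{table}[h]
\centering
\caption{The self-training losses $\psi(u)$ studied by \citet{WW23}.}\label{t:1}
\begin{tabular}{l|c|c|c}\hline
 & Square & Logistic & Exponential\\\hline
Hard & $\frac12(1-|u|)^2$ & $\log\cosh u-|u|$ & $e^{-|u|}$\\
Conjugate & $-\frac12u^2$ & $\log\cosh u-u\tanh u$ & $\sech u$\\\hline
\end{tabular}
\end{table}

We say that $\psi$ satisfies the set of properties $\spadesuit$ if (i) it is even, Lipschitz, non-constant, and non-increasing on $[0,\infty)$, and (ii) after adding a constant, $\psi\ge0$ and $\int(1+|u|)\psi(u)\,du<\infty$. The four logistic and exponential entries satisfy $\spadesuit$. Indeed, for $u>0$ their negative derivatives are $1-\tanh u$, $u\sech^2u$, $e^{-u}$ and $\tanh u\sech u$, which are positive, bounded, and exponentially decaying.

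\section{Theoretical framework: Gaussian model with general covariance}

A \emph{Gaussian model} is a pair $(\mu,\Sigma)$ with $\mu\ne0$ and $\Sigma\succ0$. The label $y$ is uniform and $x\sim\mathcal N(y\mu,\Sigma)$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$, let $\kappa:=\lambda_d/\lambda_1$, and let $\mu_i$ be the coordinates of $\mu$ in an orthonormal eigenbasis. For $w\ne0$, define
\[
a:=\mu^\top w,\qquad s:=\sqrt{w^\top\Sigma w},\qquad m(w):=\frac as,\qquad R(w):=\frac{s^2}{\|w\|^2}\in[\lambda_1,\lambda_d].
\]
We call $m(w)$ the \emph{margin}. Let $\phi$ be the standard normal density and $\Phi(m):=\int_m^\infty\phi$. The expected $0$-$1$ loss is $\err(w)=\Phi(m(w))$. The Bayes classifier $\Sigma^{-1}\mu$ has the largest margin, $\rho:=(\mu^\top\Sigma^{-1}\mu)^{1/2}$, and its error is $\eps:=\Phi(\rho)$. We use the standard estimates
\begin{equation}\label{tail}
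\Phi(m)\le\frac{\phi(m)}m,\qquad \Phi(m)\asymp e^{-F(m^2)/2}\quad(m>0),\qquad\text{where } F(z):=z+\log(z+2).
\end{equation}
Here $\asymp$ hides absolute constants. Logarithms are natural, $z_+:=\max\{z,0\}$, and $\log_+z:=(\log z)_+$.

The \emph{spectral measure} of the model is $\omega:=\sum_i\mu_i^2\delta_{\lambda_i}$. With $\nu_i^2:=\mu_i^2/\lambda_i$ and $f_i:=\lambda_i/(\lambda_i+g)$, set
\begin{equation}\label{SH}
S(g):=\int\frac{d\omega(\lambda)}{\lambda+g}=\sum_i\nu_i^2f_i,\qquad
H(g):=-gS'(g)=\sum_i\nu_i^2f_i(1-f_i),\qquad
\Gamma:=\frac S{1+S}-H .
\end{equation}
Note that $S(0)=\rho^2$. We use the same notation for other measures $\omega$. A model is \emph{diagonal} if $\Sigma$ is diagonal and all $\mu_i>0$. Every nonzero, finitely supported positive measure on $(0,\infty)$ is the spectral measure of a diagonal model.

\medskip\noindent\textbf{Related works on Gaussian model and collapse:}
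\citet{KML20} and \citet{FZCG22} prove guarantees for self-training under rotationally invariant noise. The closest positive result with a general covariance is Theorem~3.2 of \citet{CWKM20}, in which projected GD on $e^{-|u|}$ converges to the Bayes classifier from a sufficiently accurate start. There the signal occupies one independent coordinate, so $\mu$ is an eigenvector of $\Sigma$. Their more general theorem removes spurious features but does not bound the final accuracy. Their failure cases use a start that ignores the signal, or a signal distribution with an isolated cluster at the boundary.

The closest negative example is numerical. \citet{RDumb} observe that entropy minimization on two-dimensional Gaussian data can pass an accurate direction and continue to a noisy one. \citet{HVD24}, \citet{NALS26} and \citet{KG26} study collapse toward one class, driven by erroneous or biased pseudo-labels. In our setting the predictions are always exactly balanced, and the initial pseudo-labels may be Bayes optimal. To our knowledge, neither collapse from every initialization at arbitrarily small Bayes error nor the thresholds for it were known.

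\section{Limit directions of GD with pseudo-labels}

Define the scale-invariant function
\[
G(w):=m(w)^2+\log R(w).
\]
For a unit vector $v$, the density of $v^\top x$ at $0$ is $e^{-G(v)/2}/\sqrt{2\pi}$. Thus maximizing $G$ means finding a low-density separator \citep{BLPS09}. We call a unit vector $v$ a \emph{critical direction} if $\nabla G(v)=0$.

Our first lemma says that every loss satisfying $\spadesuit$ eventually performs gradient ascent on $G$. It follows the pattern of implicit-bias results in supervised learning \citep{SHNGS18,LL20}, and it is proved in Appendix~\ref{a:dyn}. Denote $r_t:=\|w_t\|$, $v_t:=w_t/r_t$, and $h_t:=\log(r_{t+1}/r_t)$.

\begin{lemma}\label{l:dyn}
Fix a model, a step size $\eta>0$, and a loss satisfying $\spadesuit$.
\begin{enumerate}
\item[(a)] For every $w_1\ne0$, we have $r_t\uparrow\infty$, and every limit point of $(v_t)$ is a critical direction.
\item[(b)] There is a constant $C_1$ such that, if $r_1\ge C_1$, then for all $t$,
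\[
\|v_{t+1}-v_t\|\le\frac{C_1}{r_1},\qquad
G(v_t)\ge G(v_1)+\frac12\sum_{j<t}h_j\|\nabla G(v_j)\|^2-\frac{C_1}{r_1}.
\]
For fixed $\psi$ and $\eta$, this constant is bounded by a polynomial in $\lambda_d$, $1/\lambda_1$ and $e^{\rho^2}$.
\end{enumerate}
\end{lemma}

Let $M=M(\mu,\Sigma)$ be the largest squared margin of a critical direction. By part (a),
\begin{equation}\label{M}
\limsup_{t\to\infty}m(w_t)^2\le M\qquad\text{for every $\psi$ satisfying $\spadesuit$, every $\eta>0$, and every $w_1\ne0$.}
\end{equation}
To bound $M$, write $b:=m^2-1$. Differentiating $G$ at a unit vector $v$ gives
\begin{equation}\label{grad}
\tfrac12\nabla G(v)=\frac{a\mu-(RI+b\Sigma)v}{R}.
\end{equation}
In particular, a critical direction with $|m|>1$ is a ridge classifier $(\Sigma+gI)^{-1}\mu$, up to scale, with $g=R/b>0$.

\begin{lemma}\label{l:crit}
In a diagonal model, let $m\ne0$ and $b=m^2-1$. Then $m$ is the margin of a critical direction $v$ with $R(v)=R$ if and only if $R+b\lambda_i\ne0$ for all $i$ and
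\begin{equation}\label{crit}
\int\frac{d\omega(\lambda)}{R+b\lambda}=1,\qquad\int\frac{\lambda\,d\omega(\lambda)}{(R+b\lambda)^2}=\frac1{m^2}.
\end{equation}
For any measure $\omega$, when $b\ne0$ and $g:=R/b$, these equations are equivalent to
\begin{equation}\label{crit2}
S(g)=b,\qquad\Gamma(g)=0 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{grad}), a critical direction satisfies $(R+b\lambda_i)v_i=a\mu_i\ne0$. Substituting into $\mu^\top v=a$ and $v^\top\Sigma v=a^2/m^2$ gives (\ref{crit}). Conversely, under (\ref{crit}) the vector $w=(RI+b\Sigma)^{-1}\mu$ has $a=1$, $s^2=1/m^2$, and $R\|w\|^2=a-bs^2=s^2$. Hence $\pm w/\|w\|$ are critical, with margins $\pm|m|$. Finally, for $b\neq0$ the equations (\ref{crit}) read $S(g)=b$ and $S(g)-H(g)=b^2/(1+b)$, which is (\ref{crit2}).
\end{proof}

\section{(Negative examples) Collapse from every initialization}

We say that a self-training loss \emph{$\delta$-collapses} in a model if, for every $\eta>0$ and every $w_1\ne0$,
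\[
\limsup_{t\to\infty}\left|\err(w_t)-\tfrac12\right|\le\delta .
\]
Since $|\Phi(m)-\frac12|\le|m|$, all losses satisfying $\spadesuit$ $\delta$-collapse when $M<\delta^2$.

\subsection{(Condition number $\eps^{-2}$) A model from the Lambert function}

Let $W$ be the principal branch of the inverse of $z\mapsto ze^z$. It satisfies $zW'(z)=W(z)/(1+W(z))$, so the choice $S(g)=W(1/g)$ makes $\Gamma$ vanish identically. This choice comes from a positive measure. By \citet[Theorem~2.1, equations (27)--(28)]{KJC11},
\begin{equation}\label{W}
W(z)=\int_0^e\frac{z\,q(u)}{1+uz}\,du\quad\text{for }z\notin(-\infty,-1/e],\qquad q(u):=\frac1\pi\operatorname{Im}W(-1/u).
\end{equation}
We need the following consequences of the standard properties of $W$ listed in Section~1 of that paper. We have $W>-1$ on $(-1/e,\infty)$. The expansion $W(z)=z-z^2+\cdots$ gives $\int q=\int uq=1$. The density $q$ is continuous and positive on $(0,e)$, tends to $1$ at $0$, and is of order $\sqrt{e-u}$ near $e$. Consequently,
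\begin{equation}\label{div}
\int_0^e\frac{q(u)\,du}{(u-u_0)^2}=\infty\qquad\text{for every }u_0\in[0,e].
\end{equation}

To pass to finite dimension, we use the following \emph{discretization} of a measure $\omega$ that has a positive density inside a compact interval of $(0,\infty)$. Cut the interval into $n$ equal cells. Replace each cell $I$ by an atom at its midpoint $\lambda_I$, with mass $\lambda_I\int_I\lambda^{-1}d\omega$. The resulting measures $\omega_n$ converge weakly to $\omega$ and have the same value of $S(0)$.

\begin{proposition}\label{p:kappa}
For every $\eps\in(0,1/2)$ and $\delta>0$, there is a diagonal model with Bayes error $\eps$, condition number $\kappa\le\eps^{-2}$, and $M<\delta^2$. In this model, every loss satisfying $\spadesuit$ $\delta$-collapses, and so does $\mathrm{conj}+\mathrm{square}$.
\end{proposition}

\begin{proof}
Let $\Phi(\rho)=\eps$ and $\tau:=1/(\rho^2e^{\rho^2})$. Let $\omega$ have density $q(\lambda-\tau)$ on $[\tau,\tau+e]$. By (\ref{W}), for real $g$ with $-g\notin[\tau,\tau+e]$,
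\begin{equation}\label{shift}
S(g)=W\Big(\frac1{g+\tau}\Big)>-1,\qquad\Gamma(g)=\frac\tau{g+\tau}\cdot\frac{S(g)}{1+S(g)}\ne0 .
\end{equation}
Since $S(0)=\rho^2$, each discretization $\omega_n$ has Bayes error $\eps$. By (\ref{tail}), its condition number is at most
\[
1+e\rho^2e^{\rho^2}\le1+\frac e{2\pi\eps^2}\le\eps^{-2}.
\]

GD$\,+\,\mathrm{conj}+\mathrm{square}$ is the iteration $w_{t+1}=(I+\eta Q)w_t$ with $Q:=\Sigma+\mu\mu^\top$, so its direction converges to an eigenvector of $Q$. It therefore suffices to prove that, for large $n$, all critical directions and all eigenvectors of $Q$ have $m^2<\delta^2$. An eigenvector $v$ with eigenvalue $\theta$ satisfies $(\theta I-\Sigma)v=a\mu$. If $m\ne0$, the substitution in Lemma~\ref{l:crit} shows that it satisfies (\ref{crit}) with $(R,b)$ replaced by $(\theta,-1)$.

Suppose that vectors of one of these two kinds have $m_n^2\ge\delta^2$ for infinitely many $n$. Their parameters $(R_n,b_n,m_n^2)$ in (\ref{crit}) are bounded. Along a subsequence they converge to $(R,b,m^2)$ with $R\ge\tau$. For every $\zeta>0$, weak convergence gives
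\[
\int\frac{\lambda\,d\omega}{(R+b\lambda)^2+\zeta}=\lim_n\int\frac{\lambda\,d\omega_n}{(R_n+b_n\lambda)^2+\zeta}\le\delta^{-2}.
\]
Letting $\zeta\downarrow0$ and using (\ref{div}), we see that $R+b\lambda$ has no zero in $[\tau,\tau+e]$. The integrands in (\ref{crit}) thus converge uniformly, and (\ref{crit}) holds for $\omega$. We rule out each possibility.

\noindent\textbf{Case: eigenvectors.} Here $b=-1$, so the first equation says $S(-R)=-1$. This contradicts (\ref{shift}).

\noindent\textbf{Case: critical directions with $b\ne0$.} By (\ref{crit2}) we have $\Gamma(R/b)=0$, which contradicts (\ref{shift}).

\noindent\textbf{Case: critical directions with $b=0$.} Here $m^2=1$, so (\ref{crit}) gives $R=\int d\omega=1$ and $\int\lambda\,d\omega=1$. But $\int\lambda\,d\omega=1+\tau$.
\end{proof}

Thus five of the six methods in Table~\ref{t:1} fail in the same model. This model has no spurious coordinate, since every $\mu_i$ is positive.

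\subsection{(Dimension $\frac12\log(1/\eps)$) Adding features that GD cannot use}

The next lemma improves the Bayes classifier while keeping the bound on $M$. It uses widely separated eigenvalues, a device that also appears in lower bounds on the path length of GD \citep{GBR21}.

\begin{lemma}\label{l:ext}
Consider a diagonal model with signal-to-noise ratio $\rho_0\ge1$ and $M<K$, where $K\rho_0^2>1$. For every $\rho\ge\rho_0$, one can append at most $\frac14(F(\rho^2)-F(\rho_0^2))+C_0$ coordinates and obtain a diagonal model with signal-to-noise ratio $\rho$ and $M<K$. Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $0<\nu^2\le4\rho_0^2/(1+\rho_0^2)$, and append one coordinate with variance $\tau$ and mean $\nu\sqrt\tau>0$. This raises $\rho_0^2$ to $\rho_0^2+\nu^2$. We claim that $M<K$ still holds when $\tau$ is small.

Otherwise there are $\tau_n\to0$ and critical directions with $m_n^2\ge K$. Passing to a subsequence, $(R_n,b_n)\to(R,b)$ with $R\ge0$ and $1+b\ge K$. Each term in the second sum of (\ref{crit}) is at most $1/K$, so $R+b\lambda_i\ne0$ for every old coordinate $i$.

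\noindent\textbf{Case: $R>0$.} The contributions of the new coordinate to (\ref{crit}) tend to $0$. Hence $(R,b)$ solves (\ref{crit}) for the old model. By Lemma~\ref{l:crit}, the old model has $M\ge1+b\ge K$, a contradiction.

\noindent\textbf{Case: $R=0$.} Now $b\ne0$ and $g_n:=R_n/b_n\to0$. The contributions of the old coordinates to $S(g_n)$ and $H(g_n)$ tend to $\rho_0^2$ and $0$. By (\ref{crit2}), $\tau_n/(\tau_n+g_n)$ converges to a real number $f$ with
\[
\rho_0^2+\nu^2f=b,\qquad\nu^2f(1-f)=\frac b{1+b}.
\]
If $b<0$, subtracting gives $\rho_0^2\le b^2/(1+b)\le1/K$, a contradiction. If $b>0$, then $0<f<1$ and so $b>\rho_0^2$. Therefore
\[
\frac b{1+b}>\frac{\rho_0^2}{1+\rho_0^2}\ge\frac{\nu^2}4\ge\nu^2f(1-f),
\]
which is again a contradiction. This proves the claim.

We iterate the claim with the largest allowed $\nu$, except for a shorter last step that lands on $\rho$. A full step maps the squared ratio $z\geq1$ to $z+4z/(1+z)\ge z+2$, and it increases $F$ by
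\[
4-\frac4{1+z}+\log\Big(1+\frac{4z}{(1+z)(2+z)}\Big)=4+O(z^{-2}).
\]
After $j$ full steps we have $z\ge1+2j$, so the error terms have a bounded sum.
\end{proof}

\begin{proposition}\label{p:dim}
For every $\delta\in(0,1]$ there is a constant $C_\delta$ such that, for every $0<\eps\le\Phi(\sqrt2/\delta)$, all losses satisfying $\spadesuit$ $\delta$-collapse in some model with Bayes error $\eps$ and dimension
\[
d\le\tfrac12\log(1/\eps)+C_\delta .
\]
\end{proposition}

\begin{proof}
Take the model of Proposition~\ref{p:kappa} with $\rho_0^2=2/\delta^2$. Its dimension depends only on $\delta$. Apply Lemma~\ref{l:ext} with $K=\delta^2$, and note that $F(\rho^2)=2\log(1/\eps)+O(1)$ by (\ref{tail}).
\end{proof}

\subsection{(Polynomial time) Equally informative features on different scales}

The two models above are tuned to the thresholds. No tuning is needed to see a large loss of accuracy. It is enough to take independent, equally informative features whose scales double.

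\begin{proposition}\label{p:time}
Let $\Sigma=\diag(4,4^2,\dots,4^d)$ and $\mu_i=2^{i-1}$, so that $\eps=\Phi(\sqrt d/2)$. For every $\psi$ satisfying $\spadesuit$, every $\eta>0$ and every $w_1\ne0$, we have $\liminf_t\err(w_t)>0.12$. If $\|w_1\|\ge1$, then $\err(w_t)>0.07$ for some $t\le\eps^{-C}\|w_1\|^3$, where $C$ depends only on $\psi$ and $\eta$.
\end{proposition}

The proof is in Appendix~\ref{a:time}. For comparison, the Bayes error at $d=100$ is below $3\times10^{-7}$.

\section{Matching guarantees for GD with pseudo-labels}

We now show that both thresholds are sharp, and we determine what happens below them.

\subsection{The price of the condition number}

We will use the Cauchy--Schwarz inequality $a^2\le S(g)\,w^\top(\Sigma+gI)w$, in the form
\begin{equation}\label{cs}
m(w)^2\le S(g)\Big(1+\frac g{R(w)}\Big)\qquad(g>0).
\end{equation}
Equality holds only if $w$ is a multiple of $(\Sigma+gI)^{-1}\mu$.

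\begin{proposition}\label{p:klaw}
Given $\rho>0$ and $\kappa\ge1$, let $\Delta:=\rho^2-\log_+(\kappa/\rho^2)$. Consider models with signal-to-noise ratio $\rho$ and condition number at most $\kappa$. In (a) and (b), fix any such model, any $\eta>0$, and any $\psi$ satisfying $\spadesuit$.
\begin{enumerate}
\item[(a)] Let $v$ have $m(v)>0$ and $m(v)^2>\log\kappa+\gamma$ for some $\gamma>0$. If $w_1$ is a sufficiently large multiple of $v$, then $m(w_t)\ge\sqrt{m(v)^2-\log\kappa-\gamma}$ for all $t$.
\item[(b)] If $\Delta>2$ and $w_1$ is a sufficiently large multiple of $\Sigma^{-1}\mu$, then $m(w_t)\ge\sqrt{\Delta-2}$ for all $t$.
\item[(c)] In some such model, $\limsup_tm(w_t)^2\le\Delta_++5$ for every $\psi$ satisfying $\spadesuit$, every $\eta>0$, and every $w_1\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\gamma>0$. By Lemma~\ref{l:dyn}(b), when $r_1$ is large we have $G(v_t)\ge G(v_1)-\gamma$ for all $t$, and the steps of $(v_t)$ are as small as we wish. In particular, $m(v_t)$ cannot change sign while its square is bounded away from $0$. So in (a) and (b) it is enough to bound $m(v_t)^2$, for which we have
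\begin{equation}\label{energy}
m(v_t)^2\ge m(v_1)^2-\log\frac{R(v_t)}{R(v_1)}-\gamma .
\end{equation}
Part (a) follows at once.

\smallskip\noindent\textbf{Part (b).} Take $\gamma=0.1$, and note that $\log6<1.8$. Let $\zeta:=\sum_i\nu_i^2/\lambda_i=\|\Sigma^{-1}\mu\|^2$, so that $R(v_1)=\rho^2/\zeta$. If $\zeta\lambda_1\le6$, then $R(v_t)/R(v_1)\le6\kappa/\rho^2$, and (\ref{energy}) gives the result.

If $\zeta\lambda_1>6$, let $g:=6/\zeta<\lambda_1$. Then
\[
\rho^2-S(g)=\sum_i\frac{\nu_i^2g}{\lambda_i+g}\ge\frac{g\zeta}2=3 .
\]
By (\ref{cs}), any direction with $R=6R(v_1)=g\rho^2$ has $m^2\le S(g)+1\le\rho^2-2$, and hence $G<G(v_1)-0.2$. By compactness, $G<G(v_1)-0.1$ whenever $R$ is close enough to $6R(v_1)$. The iterates cannot enter this set, and their steps are too small to cross it. Thus $R(v_t)<6R(v_1)$ for all $t$, and (\ref{energy}) gives $m(v_t)^2\ge\rho^2-2$.

\smallskip\noindent\textbf{Part (c).} Let $K:=\max\{1,\rho^2-\log(\kappa/(9\rho^2))\}$. We always have $M\le\rho^2$, and $\min\{\rho^2,K+2\}\le\Delta_++5$. By (\ref{M}), it suffices to find a model with $M\le K+2$. If $K\ge\rho^2$, an isotropic model will do. Otherwise, set
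\[
Y:=Ke^K,\qquad\tau:=\frac1{\rho^2e^{\rho^2}-Y},\qquad S_0(g):=W\Big(Y+\frac1{g+\tau}\Big).
\]
Then $S_0(0)=\rho^2$, and (\ref{W}) gives
\[
S_0(g)-K=\int_0^e\frac{q(u)}{(1+uY)^2}\cdot\frac{du}{g+\tau+u/(1+uY)} .
\]
This is the transform (\ref{SH}) of a measure supported in $[\tau,\tau+1/Y]$. Add to that measure an atom of mass $K\Lambda$ at $\Lambda:=\tau+8K/Y$. The new measure has $S(g)=S_0(g)-Kg/(g+\Lambda)$, so $S(0)=\rho^2$. Its support lies in $[\tau,\Lambda]$, and $\Lambda/\tau\le9\rho^2e^{\rho^2-K}\le\kappa$.

Define $H_0$ and $\Gamma_0$ from $S_0$ as in (\ref{SH}). Differentiating $W$ gives
\[
H_0(g)=\frac{S_0(g)}{1+S_0(g)}\cdot\frac g{(g+\tau)(1+Y(g+\tau))}<\frac{S_0(g)}{1+S_0(g)}\cdot\frac1{1+Yg}.
\]
Since $S_0\ge K\ge1$, this shows that $\Gamma_0(g)>Yg/4$ on $[0,1/Y]$. Moreover, $H\le H_0+Kg/\Lambda$ and $0\le S_0-S\le Kg/\Lambda$. As $z/(1+z)$ is $1$-Lipschitz on $[0,\infty)$,
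\[
\Gamma(g)>\frac{Yg}4-\frac{2Kg}\Lambda\ge0\qquad\text{on }[0,1/Y].
\]
We also have $S(1/Y)\le W(2Y)<K+1$. Now discretize the continuous part of the measure. The functions $S$ and $H$ of the discretizations converge uniformly on $[0,1/Y]$, so both strict inequalities hold for a fine discretization. In that model, (\ref{crit2}) shows that a critical direction with $m^2>1$ has $g>1/Y$. Since $S$ is decreasing, $m^2=1+S(g)<K+2$.
\end{proof}

By part (b), if $\rho^2\ge3$ and $\kappa\le e^{-3}\rho^2e^{\rho^2}$, then a large multiple of the Bayes classifier keeps its error at most $\Phi(1)<0.16$ forever. Since $\rho^2e^{\rho^2}\asymp\eps^{-2}$ in this range, the condition number in Proposition~\ref{p:kappa} is optimal up to a constant factor.

\subsection{The price of the dimension}

\begin{proposition}\label{p:dlaw}
There are absolute constants $c,C>0$ for which the following holds.
\begin{enumerate}
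\item[(a)] In every model, for every $\psi$ satisfying $\spadesuit$ and every $\eta>0$, some $w_1$ has $\sup_t\err(w_t)\le Ce^{2d}\eps$.
\item[(b)] For every $d\geq1$ and $\eps\in(0,1/2)$, there is a model with dimension at most $d$ and Bayes error $\eps$ in which $\liminf_t\err(w_t)\ge c\min\{1,e^{2d}\eps\}$ for every such $\psi$, every $\eta>0$, and every $w_1\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part (a).} We may assume $F(\rho^2)>4d+F(0)$, since otherwise (\ref{tail}) makes the claim trivial. Let
\[
J(g):=S(g)+\log(gS(g)),\qquad\text{so that}\qquad gJ'(g)=\Gamma(g)\Big(1+\frac1{S(g)}\Big).
\]
Since $\Gamma(0)>0$, the number $g_*:=\inf\{g>0:\Gamma(g)<0\}$ lies in $(0,\infty]$. For finite $g\in(0,g_*]$, we have $H\le S/(1+S)<1$.

We first show that each eigenvalue below $g_*$ costs at most $4$ in terms of $F$. Let $T_i:=\sum_{j>i}\nu_j^2$, and put $\lambda_0:=0$ and $\lambda_{d+1}:=\infty$. If $0<g\le g_*$ is finite and $\lambda_i\le g\le\lambda_{i+1}$, then $f_j\le\frac12$ for $j\le i$ and $f_j\ge\frac12$ for $j>i$. Hence
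\begin{equation}\label{T}
|S(g)-T_i|\le\sum_j\nu_j^2\min\{f_j,1-f_j\}\le2H(g)\le2 .
\end{equation}
Let $k$ be the number of eigenvalues that are at most $g_*$. For $1\le i\le k$, taking $g=\lambda_i$ gives
\[
\frac{\nu_i^2}4\le H(\lambda_i)\le\frac{S(\lambda_i)}{1+S(\lambda_i)}\le\frac{T_i+2}{T_i+3}=\frac1{F'(T_i)} .
\]
By concavity, $F(T_{i-1})-F(T_i)\le\nu_i^2F'(T_i)\le4$. Summing, $F(T_k)\ge F(\rho^2)-4d>F(0)$. Therefore $k<d$ and $g_*$ is finite. The rational function $\Gamma$ changes sign from positive to negative at $g_*$, so $g_*$ is a strict local maximum of $J$.

Let $v_*$ be the direction of $(\Sigma+g_*I)^{-1}\mu$. The latter vector has $a=S$, $s^2=S-H$, and squared norm $H/g_*$, all evaluated at $g_*$. Using $\Gamma(g_*)=0$, we obtain
\[
m(v_*)=\sqrt{1+S(g_*)},\qquad R(v_*)=g_*S(g_*),\qquad G(v_*)=1+J(g_*).
\]
By (\ref{T}), $m(v_*)^2\ge T_k-1$. Since $F'\le\frac32$, it follows that $F(m(v_*)^2)\ge F(\rho^2)-4d-\frac32$.

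It remains to show that GD stays near $v_*$. We have $(gS)'=S-H>0$. So for every unit vector $v$ near $v_*$, there is $g$ near $g_*$ with $R(v)=gS(g)$. Then (\ref{cs}) gives
\[
G(v)\le1+J(g)\le G(v_*),
\]
and equality throughout forces $g=g_*$ and $v=v_*$. Thus $v_*$ is a strict local maximum of $G$ on the sphere. On any small closed annulus around $v_*$, we then have $G\le G(v_*)-\gamma$ for some $\gamma>0$. By Lemma~\ref{l:dyn}(b), if $w_1$ is a large multiple of $v_*$, the iterates $v_t$ can neither enter nor cross this annulus. We can therefore ensure that $m(w_t)>0$ and $F(m(w_t)^2)\ge F(\rho^2)-4d-2$ for all $t$. The claim follows from (\ref{tail}).

\smallskip\noindent\textbf{Part (b).} Let $k:=d-1-C_0$. If $k\le0$ or $\rho\le1$, a one-dimensional model suffices, because its error is at least $\eps$. Otherwise define $\rho_0\in[1,\rho]$ by $F(\rho_0^2)=\max\{F(1),F(\rho^2)-4k\}$. A one-dimensional model with ratio $\rho_0$ has $M=\rho_0^2<K:=\rho_0^2+1$. Lemma~\ref{l:ext} extends it to a model with ratio $\rho$, dimension at most $d$, and $M<K$. By (\ref{M}) and (\ref{tail}),
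\[
\liminf_t\err(w_t)\ge\Phi(\sqrt K)\asymp e^{-F(\rho_0^2)/2}\asymp\min\{1,e^{2d}\eps\}.\qedhere
\]
\end{proof}

By part (a), $\delta$-collapse with $\delta\le1/4$ requires $d\ge\frac12\log(1/\eps)-O(1)$, however large the condition number is. Hence Proposition~\ref{p:dim} is optimal up to its additive constant.

\subsection{(A reversed ranking) GD under square loss}

We complete the comparison with the two remaining entries of Table~\ref{t:1}. Part (a) below is the familiar failure of principal components on stretched mixtures \citep[see, e.g.,][]{BV08}. The objective in part (b) is the least-squares clustering objective studied by \citet{DDW21}.

\begin{proposition}\label{p:square}
\begin{enumerate}
\item[(a)] For almost every $w_1$, GD$\,+\,\mathrm{conj}+\mathrm{square}$ satisfies $\lim_tm(w_t)^2\ge(1+\rho^2)/\kappa-1$. For every $\kappa>1+\rho^2$, there is a two-dimensional model in which its error tends to $1/2$ for almost every $w_1$.
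\item[(b)] In any model, let $m(w)>0$, let $w_1:=w\,\E|w^\top x|/\E(w^\top x)^2$, and let $0<\eta\le1/\|\Sigma+\mu\mu^\top\|$. Then GD$\,+\,\mathrm{hard}+\mathrm{square}$ satisfies $\err(w_t)\to\eps$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{a:sq}. Part (b) is consistent with the negative example of \citet{WW23}, which has $\Sigma=0$. It also shows that our models are learnable from unlabeled data, so the collapse is due to the choice of self-training loss.

\section{Limitations and outlooks}

We have determined the condition number and the dimension at which no source model can protect GD with pseudo-labels from collapse. Several questions remain. First, the sharp guarantees use particular initializations: the Bayes direction in Proposition~\ref{p:klaw}(b) and a ridge direction in Proposition~\ref{p:dlaw}(a). For an arbitrary accurate direction we only have Proposition~\ref{p:klaw}(a), which loses a factor of order $\log(1/\eps)$ in the condition number. We do not know whether the bound $e^{2d}$ on error amplification holds from every initialization of large norm. Second, the two thresholds are attained by different models, and we bound the time to failure only in the model of Proposition~\ref{p:time}. Third, our analysis covers the population dynamic of a linear predictor with two classes. Finally, normalization layers and adaptive optimizers change the effective condition number, and it would be useful to know when they keep it below the threshold found here.

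\begin{thebibliography}{99}
\small
\bibitem[Ben-David et~al.(2009)]{BLPS09} S.~Ben-David, T.~Lu, D.~P\'al, and M.~Sot\'akov\'a. Learning low-density separators. In \emph{AISTATS}, 2009.
\bibitem[Brubaker and Vempala(2008)]{BV08} S.~C. Brubaker and S.~Vempala. Isotropic PCA and affine-invariant clustering. In \emph{FOCS}, 2008.
\bibitem[Chen et~al.(2020)]{CWKM20} Y.~Chen, C.~Wei, A.~Kumar, and T.~Ma. Self-training avoids using spurious features under domain shift. In \emph{NeurIPS}, 2020.
\bibitem[Davis et~al.(2021)]{DDW21} D.~Davis, M.~D\'iaz, and K.~Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
\bibitem[Frei et~al.(2022)]{FZCG22} S.~Frei, D.~Zou, Z.~Chen, and Q.~Gu. Self-training converts weak learners to strong learners in mixture models. In \emph{AISTATS}, 2022.
\bibitem[Goyal et~al.(2022)]{GSRK22} S.~Goyal, M.~Sun, A.~Raghunathan, and Z.~Kolter. Test-time adaptation via conjugate pseudo-labels. In \emph{NeurIPS}, 2022.
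\bibitem[Grandvalet and Bengio(2004)]{GB04} Y.~Grandvalet and Y.~Bengio. Semi-supervised learning by entropy minimization. In \emph{NeurIPS}, 2004.
\bibitem[Gupta et~al.(2021)]{GBR21} C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR}, 22, 2021.
\bibitem[Hoang et~al.(2024)]{HVD24} T.-H. Hoang, D.~M. Vo, and M.~N. Do. Persistent test-time adaptation in recurring testing scenarios. In \emph{NeurIPS}, 2024.
\bibitem[Kalugin et~al.(2011)]{KJC11} G.~A. Kalugin, D.~J. Jeffrey, and R.~M. Corless. Stieltjes, Poisson and other integral representations for functions of Lambert $W$. arXiv:1103.5640, 2011.
\bibitem[Kang and Guo(2026)]{KG26} J.~Kang and Y.~Guo. CAMA: Calibrated anti-collapse marginal alignment for test-time adaptation of vision-language models. arXiv:2611.28461, 2026.
\bibitem[Kumar et~al.(2020)]{KML20} A.~Kumar, T.~Ma, and P.~Liang. Understanding self-training for gradual domain adaptation. In \emph{ICML}, 2020.
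\bibitem[Lyu and Li(2020)]{LL20} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{ICLR}, 2020.
\bibitem[Nielen et~al.(2026)]{NALS26} T.~Nielen, S.~Ambekar, D.~M. Lang, and J.~A. Schnabel. Entropy minimization without model collapse: Mitigating prediction bias in medical imaging. arXiv:2606.02339, 2026.
\bibitem[Press et~al.(2023)]{RDumb} O.~Press, S.~Schneider, M.~K\"ummerer, and M.~Bethge. RDumb: A simple approach that questions our progress in continual test-time adaptation. In \emph{NeurIPS}, 2023.
\bibitem[Soudry et~al.(2018)]{SHNGS18} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem[Wang et~al.(2021)]{Tent} D.~Wang, E.~Shelhamer, S.~Liu, B.~Olshausen, and T.~Darrell. Tent: Fully test-time adaptation by entropy minimization. In \emph{ICLR}, 2021.
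\bibitem[Wang and Wibisono(2023)]{WW23} J.-K. Wang and A.~Wibisono. Towards understanding GD with hard and conjugate pseudo-labels for test-time adaptation. In \emph{ICLR}, 2023. arXiv:2210.10019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l:dyn}}\label{a:dyn}

Normalize $\psi$ as in $\spadesuit$(ii), and let $A:=\int\psi>0$. Let $p_w(u):=\phi((u-a)/s)/s$. Since $\psi$ is even, $\cL(w)=\int\psi(u)p_w(u)\,du$, which is smooth for $w\ne0$.

\noindent\textbf{Growth of the norm.} Differentiating $\cL(cw)$ at $c=1$ gives
\[
-w^\top\nabla\cL(w)=\int-u\psi'(u)\,p_w(u)\,du>0,
\]
because $-u\psi'(u)$ is non-negative and is not zero almost everywhere. Hence
\begin{equation}\label{norm}
r_{t+1}^2\ge r_t^2+2\eta\int-u\psi'(u)\,p_{w_t}(u)\,du .
\end{equation}
The last term is continuous and positive in $w_t$, so it is bounded below on every compact annulus. Therefore $r_t\uparrow\infty$ and $\sum_th_t=\infty$.

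\noindent\textbf{Expansion of the gradient.} Let $v$ be a unit vector, and let $\nabla$ act on $w$. The identity $p_{rw}(u)=r^{-1}p_w(u/r)$ gives $(\nabla p)_{rv}(u)=r^{-2}(\nabla p)_v(u/r)$. The derivative $\partial_u(\nabla p)_v(u)$ is bounded uniformly in $v$ and $u$, and $\int|u|\psi<\infty$. Thus
\[
\nabla\cL(rv)=r^{-2}\big(A\nabla P(v)+O(1/r)\big),\qquad P(w):=p_w(0)=\frac{e^{-G(w)/2}}{\sqrt{2\pi}\,\|w\|}.
\]
We have $\nabla P(v)=-P(v)(v+\frac12\nabla G(v))$, and $P$ is bounded below on the sphere. With $k_t:=\eta AP(v_t)/r_t^3$, the update becomes
\[
w_{t+1}=r_t\Big(v_t+k_t\big(v_t+\tfrac12\nabla G(v_t)+O(1/r_t)\big)\Big).
\]
By scale invariance, $v^\top\nabla G(v)=0$. So once $r_t$ exceeds a constant, we have $h_t=k_t(1+O(1/r_t))\le1$ and
\[
v_{t+1}=v_t+\tfrac12h_t\nabla G(v_t)+O(h_t/r_t),\qquad
G(v_{t+1})=G(v_t)+\tfrac12h_t\|\nabla G(v_t)\|^2+O(h_t/r_t).
\]
Since $h\le2(1-e^{-h})$ on $[0,1]$, the errors are summable:
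\[
\sum_{j\ge t}\frac{h_j}{r_j}\le2\sum_{j\ge t}\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big)=\frac2{r_t}.
\]
This proves the inequalities in (b). The model entered the constants only through bounds on $P$, $1/P$, $\partial_u\nabla p$, $\nabla G$ and $\nabla^2G$ on $\{\frac12\le\|w\|\le1\}$. By their explicit formulas, together with $|m|\le\rho$ and $\|\mu\|^2\le\rho^2\lambda_d$, these bounds are polynomial in $\lambda_d$, $1/\lambda_1$ and $e^{\rho^2}$.

\noindent\textbf{Limit points.} Apply (b) from a time at which $r_t\ge C_1$. Since $G$ is bounded, $\sum_th_t\|\nabla G(v_t)\|^2<\infty$. Also, $\|\nabla G(v_t)\|$ changes by at most $Ch_t$ in step $t$, for some constant $C$. Suppose that $\|\nabla G(v_t)\|\ge2c>0$ for infinitely many $t$. After each such time, the norm stays at least $c$ on a block of indices with $\sum_jh_j\ge c/C$. Every tail of the series is then at least $c^3/C$, a contradiction. Hence $\nabla G(v_t)\to0$, which proves (a). \qed

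\section{Proof of Proposition~\ref{p:time}}\label{a:time}

Here $\nu_i^2=\frac14$. The numbers $f_i(1-f_i)$ are values of $e^z/(1+e^z)^2$ on a grid of spacing $\log4$. This function is unimodal, with integral $1$ and maximum $\frac14$. Therefore
\[
H(g)\le\frac14\Big(\frac1{\log4}+\frac14\Big)<\frac14\qquad\text{for all }g>0 .
\]
By (\ref{crit2}), a critical direction with $m^2>1$ has $1-1/m^2=H(g)<\frac14$. So $M\le\frac43$, and the first claim follows from (\ref{M}) and $\Phi(\sqrt{4/3})>0.12$.

Next let $v$ be a unit vector with $m^2\ge2$, and let $g=R/b>0$. Rearranging (\ref{grad}) gives
\[
v=\frac ab(\Sigma+gI)^{-1}\mu-\frac g2(\Sigma+gI)^{-1}\nabla G(v).
\]
The first term has squared norm $m^2H(g)/b\le\frac12$, and the second has norm at most $\frac12\|\nabla G(v)\|$. Hence $\|\nabla G(v)\|\ge2-\sqrt2>\frac12$.

In the rest of the proof, $O(\cdot)$ depends only on $\psi$ and $\eta$. The constant $C_1$ of Lemma~\ref{l:dyn} is at most $e^{O(d)}$. So is the length of any step of GD, because $\psi$ is Lipschitz. If $t_0$ is the first time with $r_{t_0}\ge C_1$, then $r_{t_0}\le e^{O(d)}r_1$.

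Let $t\ge t_0$ be such that $m(w_j)^2\ge2$ for $t_0\le j<t$. The oscillation of $G$ is at most $\rho^2+\log\kappa\le2d$. Lemma~\ref{l:dyn}(b), started at $t_0$, gives $\frac18\log(r_t/r_{t_0})\le2d+1$. Thus $r_t\le e^{O(d)}r_1$.

On the other hand, fix $B$ with $\int_{-B}^B-u\psi'(u)\,du>0$. For $\|w\|\ge1$ we have $1\le s\le2^d\|w\|$, so $p_w\ge\phi(\rho+B)/(2^d\|w\|)$ on $[-B,B]$. By (\ref{norm}), for every $j$,
\[
r_{j+1}^3-r_j^3\ge r_j(r_{j+1}^2-r_j^2)\ge e^{-O(d)} .
\]
Combining the two bounds gives $t\le e^{O(d)}r_1^3$. Hence some iterate within this time has $m^2<2$, and its error exceeds $\Phi(\sqrt2)>0.07$. Finally, $\eps\le e^{-d/8}$. \qed

\section{Proof of Proposition~\ref{p:square}}\label{a:sq}

Recall that $Q=\Sigma+\mu\mu^\top$.

\noindent\textbf{Part (a).} For almost every $w_1$, the direction of $(I+\eta Q)^{t-1}w_1$ converges to a top eigenvector $v$ of $Q$. The Rayleigh quotient of $Q$ equals $(1+m^2)R$. Comparing $v$ with $\Sigma^{-1}\mu$ gives $(1+m(v)^2)\lambda_d\ge(1+\rho^2)\lambda_1$. For the second claim, take $\Sigma=\diag(1,\kappa)$ and $\mu=(\rho,0)^\top$. The top eigenvector is $(0,1)^\top$, and its margin is $0$.

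\noindent\textbf{Part (b).} Let $\chi(m):=1-2\Phi(m)$. We have
\[
\cL(w)=\tfrac12+\tfrac12w^\top Qw-N(w),\qquad N(w):=\E|w^\top x|=s\big(m\chi(m)+2\phi(m)\big).
\]
The function $N$ is convex, and $\nabla N=\chi(m)\mu+2\phi(m)\Sigma w/s$ for $w\ne0$. Let $D(m):=\chi(m)-2m\phi(m)$. Since $D(0)=0$ and $D'=2m^2\phi$, we have $D(m)>0$ for $m>0$.

On a ray of margin $m$, the minimum of $\cL$ is $\frac12(1-n(m)^2)$, where
\[
n(m):=\frac{m\chi(m)+2\phi(m)}{\sqrt{1+m^2}},\qquad n'(m)=\frac{D(m)}{(1+m^2)^{3/2}} .
\]
The point $w_1$ is the minimizer on its ray. Hence $\cL(w_1)<\frac12(1-n(0)^2)$, and the compact set $\{\cL\le\cL(w_1)\}$ does not meet the hyperplane $\{a=0\}$.

By convexity of $N$, for $w\neq0$ and $0\le\eta'\le\eta$ we have
\[
\cL(w-\eta'\nabla\cL(w))\le\cL(w)-\tfrac12\eta'\|\nabla\cL(w)\|^2 .
\]
So the polygonal path through the iterates stays in that compact set, and $\nabla\cL(w_t)\to0$. Every limit point $w$ therefore has $a>0$ and satisfies
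\[
\big(1-2\phi(m)/s\big)\Sigma w=(\chi(m)-a)\mu .
\]
If $s=2\phi(m)$, then $\chi(m)=a=2m\phi(m)$, which contradicts $D(m)>0$. Thus $w$ is a positive multiple of $\Sigma^{-1}\mu$, and $\err(w_t)\to\eps$. \qed

\end{document}
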